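\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}[lemm]{Corollary}
\newtheorem{theo}[lemm]{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof} }%
{\hspace{\stretch{1}}$\Box$\par\medskip}

\newcommand{\qi}{q_{\mathrm{I}}}
\newcommand{\Act}{\mathit{Ch}}
\newcommand{\err}{\mathit{err}}
\newcommand{\ropt}{R^{\star}}
\newcommand{\rfin}{R^{\mathrm{fin}}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\acc}{S_{\mathrm{acc}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\warn}{\mathord{!}}
\newcommand{\low}{\underline{h}}

\begin{document}
\title{The Risk of Interval Prediction Cannot Be Approximated\\
in Discrete Event Systems with Chance and Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An interval predictor should raise an alarm between $i$ and $j$
  observations before a fault, and stay silent otherwise.
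  We study its risk, i.e., its worst-case probability of error, in finite
  systems that have both probabilistic and nondeterministic transitions.
  The nondeterminism is resolved by a scheduler that sees the whole history.
  For all fixed integers $1\le i\le j$ and every rational
  $\delta\in(0,1/2)$, we prove that it is undecidable whether the optimal
  risk is at most $\delta$ or at least $1-\delta$.
  We exhibit a system with $i+j+9$ states whose optimal risk is at most
  $\delta$, although every finite-state predictor has risk at least
  $1-\delta$. The best risk of finite-state predictors cannot be
  approximated either.
  On the other hand, suppose that every maximal end component of the
  fault-free part is chance-free, of fixed support, or noisy.
  Then finite-state predictors come arbitrarily close to the optimal risk,
  and such predictors can be computed.
\end{abstract}

\section{Motivation}

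An alarm is useful when it leaves time to react and when the fault does
follow soon after.
Grastien \cite{grastien} formalised this requirement as
$(i,j)$-predictability: the alarm must come at least $i$ and at most $j$
observations before the fault.
For finite nondeterministic systems he showed that the property can be
decided in quadratic time and that a finite state machine is an optimal
predictor. He proposed probabilistic systems as a next step.

Probabilities matter because a single misleading run, however unlikely,
destroys predictability. They rarely replace nondeterminism altogether:
the wear of a component has known statistics, while the commands of an
operator do not. The usual model for this mixture is a Markov decision
process. The natural question is then how small the probability of a
missed, late, early or false alarm can be made, whatever the operator does.
We call this number the optimal risk.

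One might expect it to be easy to approximate.
The classical inapproximability results for probabilistic systems
\cite{condon-lipton,madani} concern an agent who must steer a system to a
target without seeing its state. Here the agent who steers sees everything,
and the agent with partial information only picks the time of one alarm.

Our first contribution is that no algorithm approximates the optimal risk
within any additive error below $1/2$, for any fixed $1\le i\le j<\infty$
(Theorem~\ref{theo::main}).
Our second is that finite-state predictors can be almost useless
on a small system that a simple program predicts almost perfectly
(Theorem~\ref{theo::memory}). Restricting attention to finite-state
predictors does not make the problem decidable (Theorem~\ref{theo::finite}).

Our third contribution locates the cause. These phenomena need a part of
the system in which it can stay forever without a fault, and which combines
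three features: random outcomes, a choice over which outcomes are possible,
and sensors that rule some readings out.
If each such part lacks one of the three, in the sense of
Definition~\ref{defi::tame}, then finite-state predictors approach the
optimal risk and can be computed (Theorem~\ref{theo::tame}).
This holds in particular whenever the sensor can return every reading
with positive probability.

Sections~\ref{sec::prelim} and~\ref{sec::risk} introduce the model and the
risk. The negative results are in Section~\ref{sec::limits} and the
positive one is in Section~\ref{sec::tame}.
Section~\ref{sec::related} compares them with earlier work.

\section{Preliminaries}
\label{sec::prelim}

\subsection{Discrete Event Systems with Chance and Choice}

A \emph{system} is a tuple $\langle Q,\Sigma,\Act,\qi\rangle$.
Here $Q$ is a finite set of states, $\Sigma$ is a finite set of events,
and $\qi$ is the initial state.
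Each state $q$ has a finite nonempty set $\Act(q)$ of \emph{choices}.
A choice is a probability distribution on $\Sigma\times Q$
with rational values.

A run starts in $q_0=\qi$. At step $t\ge1$ a \emph{scheduler} selects
$\mu\in\Act(q_{t-1})$, and the pair $(e_t,q_t)$ is drawn from $\mu$.
The selection may be random and may depend on all earlier states, choices
and events. An observer sees only $e_1e_2\dots$, so time is measured in
observations. The empty sequence is written $\varepsilon$.

If every choice has a single outcome, the system is a nondeterministic
finite state machine. If every state has a single choice, it is a hidden
Markov model.

\subsection{Faults}

Every system comes with a set $F\subseteq Q\setminus\{\qi\}$ of faulty
states, which cannot be left. We write $N=Q\setminus F$.
The \emph{fault time} $T$ of a run is the least $t$ with $q_t\in F$,
or $\infty$ if there is none.

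\subsection{Probabilistic Automata}

A \emph{probabilistic automaton} $\pa$ consists of a finite set $S$ of
states, a finite nonempty alphabet $\Gamma$, a rational stochastic matrix
$M_a$ for each $a\in\Gamma$, an initial state $s_0$, and a nonempty set
$\acc\subseteq S$ of accepting states.
Let $\alpha(\varepsilon,s)$ be $1$ if $s\in\acc$ and $0$ otherwise, and let
\begin{equation}\label{eq::alpha}
  \alpha(ua,s)=\sum_{s'\in S}M_a(s,s')\,\alpha(u,s').
\end{equation}
Thus $\alpha(u,s_0)$ is the probability that $\pa$ accepts $u$
read from right to left.
We use the following theorem of Condon and Lipton \cite{condon-lipton};
see \cite[Theorem~7]{rote} for a full proof.

\begin{theo}[Condon and Lipton]\label{theo::cl}
  Given a probabilistic automaton that either accepts some word with
  probability at least $3/4$, or accepts every word with probability at most
  $1/4$, it is undecidable which of the two holds.
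\end{theo}

\section{$(i,j)$-Risk}
\label{sec::risk}

\subsection{Risk}

Integers $1\le i\le j$ are fixed throughout.

\begin{defi}
  A \emph{predictor} is a function $P:\Sigma^*\to\{0,1\}$.
  It is \emph{finite-state} if $P^{-1}(1)$ is a regular language.
  Its \emph{alarm time} $\tau$ on a run is the least $t$ with
  $P(e_1\dots e_t)=1$, or $\infty$ if there is none.
  The predictor is \emph{correct} on the run if $\tau=T=\infty$,
  or if $\tau<\infty$ and $\tau+i\le T\le\tau+j$.
\end{defi}

\begin{defi}
  The \emph{risk} of $P$ is the supremum, over all schedulers,
  of the probability that $P$ is not correct.
  The \emph{optimal risk} $\ropt$ is the infimum of the risks of all
  predictors. The \emph{finite-state risk} $\rfin$ is the infimum of the
  risks of the finite-state predictors.
\end{defi}

As an illustration take $i=j=1$ and a machine that idles, emitting $b$,
until the scheduler starts it. It then emits $a$ and becomes worn or sound
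with equal probabilities. A worn machine emits $c$ with probability $9/10$
and $b$ otherwise, and fails one step later. A sound machine emits $c$ with
probability $1/10$ and $b$ otherwise, and never fails.
Raising the alarm upon $c$ has risk $1/10$. This is optimal: if the machine
is started at once, either decision after $ac$ costs at least $1/20$,
and so does either decision after $ab$.

\subsection{Discussion}

Lemma~\ref{lemm::cert} below shows that the infimum $\ropt$ is attained.
Moreover an error is always witnessed by a finite prefix of the run.
Hence $\ropt=0$ iff some predictor is correct on all runs, that is, iff the
system with its probabilities erased is $(i,j)$-predictable in the sense of
\cite{grastien}. The optimal risk is thus a quantitative version of that
property.

One may also let the predictor toss private coins. A randomised
finite-state predictor is then a finite automaton with random transitions,
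some of whose states raise the alarm.
The lower bounds of Section~\ref{sec::limits} are proved for randomised
predictors and the upper bounds use deterministic ones,
so the results of that section hold under both conventions.

\subsection{Characterisation of the Risk}

Let $\err(q)$ be the maximal probability that $T\notin[i,j]$ when the
system starts in $q$. This is the worst-case cost of an alarm raised in $q$.
It is computed by $j$ steps of backward induction, and it equals $1$ on $F$.

A \emph{bound} is a vector $h\in[0,\infty)^Q$ that equals $1$ on $F$.
Bounds are compared componentwise.

\begin{defi}
  A bound $h$ is \emph{justified} by bounds $(h_e)_{e\in\Sigma}$
  if $h\ge\err$, or if
  \[
    h(q)\ \ge\ \sum_{e,q'}\mu(e,q')\,h_e(q')
    \qquad\text{for all $q\in N$ and $\mu\in\Act(q)$.}
  \]
  A \emph{certificate} is a family $(h_o)_{o\in\Sigma^*}$ of bounds
  in which every $h_o$ is justified by $(h_{oe})_{e\in\Sigma}$.
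\end{defi}

We view $\Sigma^*$ as a tree and give families of bounds the product
topology.

\begin{lemm}\label{lemm::cert}
  The following hold for every system.
  \begin{enumerate}
  \item For any certificate, the predictor with $P(o)=1$ iff $h_o\ge\err$
    has risk at most $h_\varepsilon(\qi)$.
  \item Some certificate with values in $[0,1]$ has
    $h_\varepsilon(\qi)=\ropt$.
  \item One can compute a nondecreasing sequence of rationals
    that converges to $\ropt$.
  \end{enumerate}
\end{lemm}

\begin{proof}
  (1) Under any scheduler, $h_{e_1\dots e_t}(q_t)$ stopped at
  $\min(\tau,T)$ is a nonnegative supermartingale.
  If it never stops, the predictor is correct.
  If it stops, its value bounds the conditional probability of error:
  the value is $1$ when $T\le\tau$ and at least $\err(q_\tau)$ otherwise.
  Optional stopping gives the claim.

  (2) Given a predictor $P$, let $h_o(q)$ be the risk of
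  $o'\mapsto P(oo')$ from state $q$. If $P(o)=1$ then $h_o=\err$.
  Otherwise the inequalities hold, because a scheduler may select $\mu$ and
  then continue nearly optimally. So $h$ is a certificate, and
  $h_\varepsilon(\qi)$ is the risk of $P$.
  The certificates with values in $[0,1]$ form a compact set,
  so $h_\varepsilon(\qi)$ has a minimum on this set.
  The minimum is at most $\ropt$, and by (1) it equals $\ropt$.

  (3) Require justification only at the nodes $o$ with $|o|<k$.
  Minimising $h_\varepsilon(\qi)$ over values in $[0,1]$ then amounts to
  finitely many rational linear programs.
  By compactness the minima increase to the minimum in (2).
\end{proof}

\section{Limits of Interval Prediction}
\label{sec::limits}

In this section $\delta\in(0,1/2)$ is a fixed rational number, and
\[
  K=3/\delta^2,\qquad \eta=1/(1000K^2).
\]

We cannot ask the scheduler to feed a word to a probabilistic automaton,
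because it would adapt the letters to the states that it sees.
Instead we make it publish configurations of the automaton, each with the
whole of its unread input. To hide an upcoming fault, it has to publish them
with frequencies that obey the transition matrices.
The frequencies double with every unread letter.
This prevents the scheduler from spreading an error over a long word
in amounts too small to be detected.

\subsection{The Construction}

Given a probabilistic automaton $\pa$, we define a system $A(\pa)$.
Its events are the letters of $\Gamma$, two events $s^+$ and $s^-$ for each
$s\in S$, a neutral event $\#$, and a \emph{warning} $\warn$.

A run is a sequence of \emph{stages}. From $\qi$ the system emits $\#$ and
enters the \emph{doomed} mode with probability $\delta$, and the
\emph{healthy} mode otherwise. It then performs \emph{rounds}.
Each round emits one \emph{token}, which is either $\warn$ or a word
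$us^+$ or $us^-$ with $u\in\Gamma^*$ and $s\in S$.
The warning ends the stage. After it, a doomed system emits $\#^i$ and
enters $F$ with the last of these events; it then emits $\#$ forever.
A healthy system emits $\#^j$ and returns to $\qi$.
In each round the scheduler selects a \emph{move} of the current mode from
Table~\ref{tab::moves}.

\begin{table}[ht]
  \begin{center}
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{l|l|l}
    Mode & Move & Tokens, with their probabilities\\ \hline
    doomed & $\mathit{open}(u)$ & $us_0^-$ ($1$)\\
    & $\mathit{read}(u,a,s)$ & $uas^+$ ($\frac23$);\quad
      $us'^-$ ($\frac13M_a(s,s')$) for each $s'\in S$\\
    & $\mathit{close}(s,s')$, $s\in\acc$ & $s^+$ ($\frac34(1-\eta)$);\quad
      $s'^+$ ($\frac14(1-\eta)$);\quad $\warn$ ($\eta$)\\ \hline
    healthy & $\mathit{pair}(u,s)$ & $us^+$ ($\frac12$);\quad
      $us^-$ ($\frac12$)\\
    & $\mathit{warn}$ & $\warn$ ($1$)
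  \end{tabular}
  \end{center}
  \caption{The moves of $A(\pa)$, where $u\in\Gamma^*$, $a\in\Gamma$ and
  $s,s'\in S$. Probabilities of equal tokens add up.}
  \label{tab::moves}
\end{table}

There are infinitely many moves, but finitely many states implement them.
Each mode has a state for the beginning of a round and a state for its
interior. In both states the scheduler may emit any letter of $\Gamma$ with
probability one and go to the interior state; this is how it spells $u$.
In both it may instead take a choice that draws the rest of the token.
The first outcome of $\mathit{read}$ needs two more events, $a$ and $s^+$,
and passes through an auxiliary state that remembers $s$.
The moves $\mathit{close}$ and $\mathit{warn}$ are available only at the
beginning of a round. Altogether $A(\pa)$ has $|S|+i+j+6$ states.

No random outcome is drawn while $u$ is spelt.
So under any scheduler, and conditionally on the past, a round is a mixture
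of moves and of the option of spelling forever.
Conversely, a scheduler can realise every finite mixture of moves.

\subsection{When One Mode Can Imitate the Other}

For a row vector $x$ indexed by $S$ and a set $S'\subseteq S$, we write
$x(S')=\sum_{s\in S'}x(s)$.

\begin{lemm}\label{lemm::imitate}
  Let $\lambda\ge1$ and $a_1,\dots,a_k\in\Gamma$. Let $x_0,\dots,x_k$ be
  row vectors such that $x_k$ is the unit vector of $s_0$,
  \[
    x_tM_{a_t}\le x_{t-1}\le\lambda\,x_tM_{a_t}\quad(1\le t\le k),
    \qquad\text{and}\qquad x_0(\acc)\ge\tfrac34x_0(S).
  \]
  Then there are finite mixtures $\nu_D$ of doomed moves and $\nu_H$ of
  healthy moves which, as distributions on tokens, satisfy
  \begin{equation}\label{eq::close}
    \lambda^{-1}\nu_H\le\nu_D\le\lambda\,\nu_H
    \qquad\text{and}\qquad\nu_H(\warn)>0.
  \end{equation}
\end{lemm}

\begin{proof}
  Let $u_t=a_1\dots a_t$ and $c=\eta\,x_0(S)/(1-\eta)$.
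  We have $c>0$ because $x_0(S)\ge1$.

  In the healthy mode give weight $2^{t+1}x_t(s)$ to $\mathit{pair}(u_t,s)$
  for $0\le t\le k$, and weight $c$ to $\mathit{warn}$.
  The resulting measure $m_H$ on tokens has
  $m_H(u_ts^+)=m_H(u_ts^-)=2^tx_t(s)$ and $m_H(\warn)=c$.

  In the doomed mode give weight $2^k$ to $\mathit{open}(u_k)$, and weight
  $\frac32\,2^tx_t(s)$ to $\mathit{read}(u_{t-1},a_t,s)$ for $1\le t\le k$.
  By the last hypothesis, $x_0/x_0(S)=\frac34y+\frac14y'$ for some
  distributions $y$ on $\acc$ and $y'$ on $S$.
  Give weight $y(s)y'(s')\,x_0(S)/(1-\eta)$ to $\mathit{close}(s,s')$.
  The resulting measure $m_D$ agrees with $m_H$, except that
  \[
    m_D(u_{t-1}s^-)=2^{t-1}(x_tM_{a_t})(s)\qquad(1\le t\le k).
  \]
  Hence $m_D\le m_H\le\lambda m_D$. Normalising both measures gives
  (\ref{eq::close}).
\end{proof}

The next proof uses the Markov chain tree theorem in the following form
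\cite[Chapter~6, Lemma~3.3]{freidlin}. Consider a finite Markov chain with
$n$ non-absorbing states, from each of which absorption is certain.
The probability of ending in a given absorbing state is a quotient of two
polynomials in the transition probabilities. These polynomials are
homogeneous of degree $n$, and their coefficients are nonnegative and do
not depend on the probabilities.

\begin{lemm}\label{lemm::lower}
  Suppose that (\ref{eq::close}) holds, and let the scheduler play $\nu_D$
  or $\nu_H$, according to the mode, independently in every round.
  \begin{enumerate}
  \item If $\lambda=1$, every randomised predictor is correct with
    probability at most $\delta$.
  \item Every randomised finite-state predictor with $m$ states is correct
    with probability at most $\lambda^{4m}\delta$.
  \end{enumerate}
\end{lemm}

\begin{proof}
  Almost surely every stage ends and the fault occurs.
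  Cut time into periods, the $n$th of which ends with the $n$th warning
  (included). Call it a \emph{hit} if the alarm is raised in the period that
  ends with the warning of the doomed stage.
  That warning comes exactly $i$ steps before the fault, and all earlier
  warnings come more than $j$ steps before it.
  So a correct prediction is a hit.

  (1) Given that the first $n-1$ stages are healthy, the observations up to
  the $n$th warning are independent of the $n$th mode.
  The probability of a hit is therefore
  \[
    \delta\sum_{n\ge1}\Pr[\text{the first $n-1$ stages are healthy
    and $\tau$ is in period $n$}]\ \le\ \delta .
  \]

  (2) Record the mode and the state of the predictor at the beginning of
  each round, until it is settled whether there is a hit.
  This gives a Markov chain with at most $2m$ non-absorbing states and two
  absorbing states, hit and no hit.
  Each transition probability is a linear combination, with fixed
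  nonnegative coefficients, of the token probabilities of the current mode.
  The initial distribution does not depend on the token probabilities.

  Replace $\nu_D$ by $\nu_H$ in this chain.
  Every transition probability changes by a factor of at most $\lambda$,
  and absorption remains certain. By the tree theorem the probability of a
  hit changes by a factor of at most $\lambda^{4m}$.
  After the replacement it is at most $\delta$, by the computation in (1).
\end{proof}

\subsection{When the Modes Can Be Told Apart}

We give each token a positive weight. Let $L(\warn)=1$ and
\[
  L(us^{\pm})=1\pm\frac{f(u,s)}{100},\qquad\text{where}\quad
  f(u,s)=2^{-|u|}\Bigl(\alpha(u,s)-\frac12\Bigr)-\frac{4^{-|u|}}{8}.
\]
Notice that $|f(u,s)|\le2^{-|u|}$.
The \emph{score} $\Lambda$ is the product of the weights of the tokens
emitted so far in the current stage. It can be computed from the
observations.

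\begin{lemm}\label{lemm::score}
  Suppose that $\pa$ accepts every word with probability at most $1/2$.
  Under any scheduler, for any $z>0$, and conditionally on the history up to
  the first round of a stage:
  \begin{enumerate}
  \item if the stage is healthy, the probability that it ends with
    $\Lambda\ge z$ is at most $1/z$;
  \item if the stage is doomed, the probability that it ends with
    $\Lambda\le z$ is at most $z/K^2$.
  \end{enumerate}
\end{lemm}

\begin{proof}
  We index the processes below by rounds. They stay constant after the
  warning, and also if a round never ends.

  Every healthy move has $\E[L]=1$. So in a healthy stage $\Lambda$ is a
  nonnegative martingale that starts at $1$, which gives (1).

  Consider a doomed move with parameter $u$; for $\mathit{close}$ take
  $u=\varepsilon$ and condition on the token not being $\warn$.
  Write the weight of the token as $L=1+b/100$, so that $|b|\le2^{-|u|}$.
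  Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$,
  \begin{equation}\label{eq::inverse}
    \E[1/L]\ \le\ 1-\frac{\E[b]}{100}+\frac{4^{-|u|}}{5000}.
  \end{equation}
  For $\mathit{open}(u)$ we have $b=-f(u,s_0)\ge4^{-|u|}/8$, because
  $\alpha(u,s_0)\le1/2$.
  For $\mathit{read}(u,a,s)$ the terms in $\alpha-\frac12$ cancel by
  (\ref{eq::alpha}), and
  \[
    \E[b]=\frac23f(ua,s)-\frac13\sum_{s'}M_a(s,s')f(u,s')
    =4^{-|u|}\Bigl(\frac1{24}-\frac1{48}\Bigr)=\frac{4^{-|u|}}{48}.
  \]
  In both cases $\E[b]\ge4^{-|u|}/50$, so (\ref{eq::inverse}) gives
  $\E[1/L]\le1$.
  For $\mathit{close}$ we have $\E[b]\ge\frac34-\frac12-\frac18=\frac18$,
  so the conditional expectation of $1/L$ is at most
  $1-\frac1{800}+\frac1{5000}\le1-\frac1{1000}$.

  Now consider the process that equals $1/\Lambda$ before the warning and
  $K^2/\Lambda$ after it. A move $\mathit{close}$ multiplies it, in
  expectation, by at most $1-\frac1{1000}+\eta K^2=1$.
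  The process is thus a nonnegative supermartingale that starts at $1$.
  If the stage ends with $\Lambda\le z$, the process reaches at least
  $K^2/z$. This gives (2).
\end{proof}

\begin{coro}\label{coro::upper}
  If $\pa$ accepts every word with probability at most $1/2$,
  then $A(\pa)$ has $\ropt\le\delta$.
\end{coro}

\begin{proof}
  Raise the alarm at a warning iff $\Lambda\ge K$, and at no other time.
  This predictor is correct unless it misjudges the mode of some stage that
  ends. By Lemma~\ref{lemm::score} each stage is misjudged with conditional
  probability at most $1/K$. The expected number of stages is at most
  $1/\delta$. So the risk is at most $1/(\delta K)\le\delta$.
\end{proof}

\subsection{Approximating the Optimal Risk}

Putting the two cases together we obtain the main theorem.

\begin{theo}\label{theo::main}
  Fix integers $1\le i\le j$ and a rational $\delta\in(0,1/2)$.
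  Given a system with $\ropt\le\delta$ or $\ropt\ge1-\delta$,
  it is undecidable which of the two holds.
  Consequently no algorithm approximates $\ropt$ on all systems
  within a fixed additive error smaller than $1/2$.
\end{theo}

\begin{proof}
  Let $\pa$ be as in Theorem~\ref{theo::cl} and build $A(\pa)$.
  If all words are accepted with probability at most $1/4$, then
  $\ropt\le\delta$ by Corollary~\ref{coro::upper}.
  If a word $a_k\dots a_1$ is accepted with probability at least $3/4$,
  then Lemma~\ref{lemm::imitate} applies with $\lambda=1$ and
  $x_{t-1}=x_tM_{a_t}$. Lemma~\ref{lemm::lower} then gives
  $\ropt\ge1-\delta$.
\end{proof}

Prediction is a stochastic game in which the scheduler has perfect
information and tries to reach an error.
So the value of reachability games cannot be approximated even when the
reaching player is perfectly informed and the opponent only selects a
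stopping time.

\subsection{Finite-State Predictors}

Let $\pa_0$ be the automaton with one letter and three states
$s_0,s_1,s_2$, in which $s_0$ goes to $s_1$ or $s_2$ with equal
probabilities, $s_1$ and $s_2$ are absorbing, and $\acc=\{s_1\}$.

\begin{theo}\label{theo::memory}
  For all integers $1\le i\le j$ and every rational $\delta\in(0,1/2)$,
  the system $A(\pa_0)$, which has $i+j+9$ states, has a computable
  predictor of risk at most $\delta$. Every finite-state predictor for it,
  even a randomised one, has risk at least $1-\delta$.
\end{theo}

\begin{proof}
  The predictor of Corollary~\ref{coro::upper} proves the first claim.
  For the second, let $k\ge1$ and $\lambda=3^{1/k}$.
  The vectors $x_k=(1,0,0)$ and $x_t=(0,\lambda^{k-t}/2,1/2)$ for $t<k$
  satisfy the hypotheses of Lemma~\ref{lemm::imitate}, with
  $x_0=(0,3/2,1/2)$.
  By Lemma~\ref{lemm::lower} a predictor with $m$ states has risk at least
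  $1-3^{4m/k}\delta$. Let $k$ tend to infinity.
\end{proof}

A designer may only care about predictors that fit in finite memory.
The best risk that they achieve is out of reach as well.

\begin{theo}\label{theo::finite}
  Fix integers $1\le i\le j$ and a rational $\delta\in(0,1/2)$.
  Given a system with $\rfin\le\delta$ or $\rfin\ge1-\delta$,
  it is undecidable which of the two holds.
  This remains true for systems known to have $\ropt\le\delta$.
\end{theo}

\begin{proof}
  Let $\pa$ be as in Theorem~\ref{theo::cl}.
  We modify $A(\pa_0)$ by starting every round with a \emph{probe},
  which uses new events.
  In both modes the probe first emits a random word $v$ over the alphabet of
  $\pa$: at each step it emits an end marker with probability $1/2$,
  and a uniformly chosen letter otherwise. It then emits a bit.
  In the healthy mode the bit is fair.
  In the doomed mode the system simulates $\pa$ on $v$; the bit is $1$ if
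  the simulation accepts, and the scheduler chooses it otherwise.

  The proofs of Lemma~\ref{lemm::score} and Corollary~\ref{coro::upper}
  still apply to the score of $\pa_0$, with the probes ignored.
  Hence $\ropt\le\delta$.

  Suppose that $\pa$ accepts each word $v$ with some probability
  $p_v\le1/4$. After a rejection let the scheduler choose $1$ with
  probability $(1/2-p_v)/(1-p_v)$.
  The probes then have the same distribution in both modes.
  Let the moves be drawn independently of the probes.
  Then the inequalities (\ref{eq::close}) carry over to pairs made of a
  probe and a token, and the proof of Lemma~\ref{lemm::lower} applies to
  these pairs. As in Theorem~\ref{theo::memory} we get $\rfin\ge1-\delta$.

  Suppose instead that $\pa$ accepts a word $v$ with probability at least
  $3/4$. Let $\beta>0$ be the probability that the word of a probe is $v$.
  Call a probe positive if its word is $v$ and its bit is $1$.
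  Conditionally on the past, a probe is positive with probability $\beta/2$
  in the healthy mode and at least $3\beta/4$ in the doomed mode.
  Consider the test that declares a stage doomed iff at least $5\beta r/8$
  of its first $r$ probes are positive.
  By the Azuma--Hoeffding inequality we can fix $r$ so that, in either mode
  and for every scheduler, the probability that the stage has at least $r$
  probes and that the test errs is at most $1/K$.

  Let $\Lambda'$ be the score computed without the tokens $us^\pm$ that have
  $|u|>d$. The weights of these tokens are within $2^{-d}$ of $1$.
  So we can fix $d$ such that $1/2\le\Lambda/\Lambda'\le2$ during the first
  $r$ rounds of any stage.

  At a warning, our predictor follows the test if the stage has had at least
  $r$ probes. Otherwise it raises the alarm iff $\Lambda'\ge K$.
  This needs finite memory only.
  By Lemma~\ref{lemm::score}, with $z=K/2$ or $z=2K$, each stage is
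  misjudged with conditional probability at most $1/K+2/K$.
  The risk is therefore at most $3/(\delta K)=\delta$.
\end{proof}

\section{Solving the Prediction Problem for Tame Systems}
\label{sec::tame}

In $A(\pa)$ the scheduler can postpone the fault for as long as it likes.
This section shows that such an ability is harmless unless it is combined
with several other features.

\subsection{Tame Systems}

An \emph{end component} is a nonempty set $C\subseteq N$ with a nonempty set
of choices at each of its states, such that these choices never leave $C$
and make $C$ strongly connected.
A choice at a state is \emph{inner} if it belongs to some end component.

We use the following standard facts \cite{dealfaro,baier-katoen}.
The maximal end components are disjoint, and each contains all the inner
choices of its states.
Let $\rho(q)$ be the maximal expected number of non-inner choices taken in
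states of $N$, starting from $q$. Then $\rho$ is finite, zero on $F$,
and constant on each maximal end component. For a non-inner choice $\mu$ at
$q\in N$,
\begin{equation}\label{eq::rho}
  \rho(q)\ \ge\ 1+\sum_{e,q'}\mu(e,q')\,\rho(q').
\end{equation}

\begin{defi}\label{defi::tame}
  A maximal end component $C$ is
  \begin{itemize}
  \item \emph{chance-free} if each of its inner choices has a single
    outcome $(e,q')$;
  \item \emph{of fixed support} if, at each of its states, all inner choices
    have the same support;
  \item \emph{noisy} if there is $\Sigma_C\subseteq\Sigma$ such that each of
    its inner choices $\mu$ has a support of the form $\Sigma_C\times Q_\mu$.
  \end{itemize}
  A system is \emph{tame} if each maximal end component has at least one of
  these properties.
\end{defi}

Different components may be of different kinds, and the non-inner choices
are unrestricted. Nondeterministic machines and hidden Markov models are
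tame. In $A(\pa_0)$, each of the two modes is a component of none of the
three kinds.

Our goal is to turn a certificate into one that uses finitely many bounds.
Rounding the bounds up at every step does not work, because the errors add
up over a time that the scheduler controls.
We shall round a value only when it has earned some slack,
and copy it exactly otherwise.

\subsection{Strict Certificates}

Fix $\theta\in(0,1/2)$. Given a certificate $h$, a \emph{position} is a pair
$(o,q)\in\Sigma^*\times N$, and its \emph{value} is $h_o(q)$.
The \emph{successors} of the position under $\mu\in\Act(q)$ are the pairs
$(oe,q')$ with $\mu(e,q')>0$. The \emph{slack} of $\mu$ at the position is
\[
  h_o(q)-\sum_{e,q'}\mu(e,q')\,h_{oe}(q').
\]
A node $o$ is an \emph{alarm node} if $h_o(q)\ge\err(q)+\theta$ for all
$q\in N$.

\begin{defi}
  A certificate is \emph{strict} if its values are at most $2+\max\rho$ and
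  if, at every position whose node is not an alarm node,
  \begin{itemize}
  \item[(S1)] every non-inner choice has slack at least $\theta$;
  \item[(S2)] every inner choice $\mu$ has slack at least $\theta$ times the
    variance of $h_{oe}(q')$ under $\mu$;
  \item[(S3)] every inner choice of a chance-free component has slack $0$ or
    at least $\theta$.
  \end{itemize}
\end{defi}

Being an alarm node is a closed condition, and so are (S1)--(S3).
Hence the strict certificates form a compact set.
Every subtree of a strict certificate is again a strict certificate.
Outside alarm nodes all slacks are nonnegative, and a choice of slack $0$ is
inner and leads only to positions of the same value.

\begin{lemm}\label{lemm::strict}
  Some strict certificate has
  $h_\varepsilon(\qi)\le\ropt+\theta(3+2\rho(\qi))$.
\end{lemm}

\begin{proof}
  Let $g$ be the certificate of Lemma~\ref{lemm::cert}(2) and let
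  $\psi(x)=x+\theta(1-x^2)$.
  On $[0,1]$ this function is increasing and $1$-Lipschitz, and
  $x\le\psi(x)\le1$. For a random variable $X$ in $[0,1]$,
  \begin{equation}\label{eq::jensen}
    \psi(\E[X])-\E[\psi(X)]=\theta\,\mathrm{Var}(X)
    \ge\theta\,\mathrm{Var}(\psi(X)).
  \end{equation}
  For $q\in N$ let $h_o(q)=\psi(g_o(q))+2\theta\rho(q)+\theta$.
  If $q$ is in a chance-free component, round this number up to a multiple
  of $\theta$. The bounds on the values and on $h_\varepsilon(\qi)$ are
  immediate.

  If $g_o\ge\err$, then $o$ is an alarm node of $h$.
  Otherwise all slacks of $g$ at $o$ are nonnegative.
  By (\ref{eq::rho}) and (\ref{eq::jensen}) a non-inner choice has slack at
  least $2\theta$ before rounding, hence at least $\theta$ after it.
  Along an inner choice $\rho$ is constant, so (\ref{eq::jensen}) gives (S2)
  before rounding.
  In a chance-free component the variance is zero and rounding is monotone,
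  so the slack becomes a nonnegative multiple of $\theta$.
\end{proof}

Let $h$ be a strict certificate. We define by backward induction the bounds
$\low^k_o$, for $|o|\le k$, that remain when the slack of the first $k$
steps is removed. If $|o|=k$, let $\low^k_o=h_o$.
If $|o|<k$ and $o$ is an alarm node, let $\low^k_o=\err$. Otherwise let
\[
  \low^k_o(q)=\max_{\mu\in\Act(q)}\sum_{e,q'}\mu(e,q')\,\low^k_{oe}(q')
  \qquad(q\in N).
\]
Backward induction also gives $\low^{k+1}_o\le\low^k_o\le h_o$.

\begin{defi}
  A position $(o,q)$ is \emph{tight} if $\low^k_o(q)=h_o(q)$ for all
  $k\ge|o|$.
  A choice at a position is \emph{cheap} if the node is not an alarm node
  and the slack is less than $\theta$.
  A position is \emph{frozen} if all cheap choices have slack $0$ at all
  positions reachable from it by zero or more cheap choices.
\end{defi}

We record three consequences of this definition.
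\begin{itemize}
\item At a tight position the node is not an alarm node, and some choice has
  slack $0$ and only tight successors. Indeed, any choice that attains the
  maximum for infinitely many $k$ will do.
\item The successors of a frozen position under a cheap choice are frozen
  and have the same value.
\item The strict certificates in which a given position is frozen form a
  closed set. Indeed, failure is witnessed by a finite path of cheap choices
  of which the last has positive slack, and this is an open condition.
\end{itemize}

Tightness says that the scheduler can avoid all slack.
Being frozen says that it cannot produce a small positive amount of slack
before it has produced a large one.
The next lemma is the only place where tameness is used.

\begin{lemm}\label{lemm::frozen}
  In a strict certificate of a tame system, every tight position is frozen.
\end{lemm}

\begin{proof}
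  Passing to a subtree, we may assume that the position is
  $(\varepsilon,q)$. It has a choice of slack $0$, so $q$ lies in a maximal
  end component $C$. By (S1) cheap choices are inner, so they stay in $C$.

  If $C$ is chance-free, all cheap choices in $C$ have slack $0$ by (S3).

  Suppose that $C$ is of fixed support. At a tight position, some inner
  choice leads only to tight positions of the same value.
  Every inner choice has the same successors, and thus has slack $0$.
  The claim follows by induction along paths.

  Suppose that $C$ is noisy. Let $v=h_\varepsilon(q)$, and let $Q_t$ be the
  set of states reachable from $q$ in exactly $t$ inner steps.
  The positions reachable by inner choices form the set
  \[
    X=\{(o,q')\mid o\in\Sigma_C^*,\ q'\in Q_{|o|}\}.
  \]
  It suffices to show that they all have value $v$.
  Every inner choice can emit every event of $\Sigma_C$.
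  So, by induction on $o\in\Sigma_C^*$, there is a tight position
  $(o,z_o)\in X$ of value $v$.
  In particular no $o\in\Sigma_C^*$ is an alarm node.

  Let $m\le v$ be the infimum of the values on $X$, and let $p$ be the least
  positive probability in the system. Slacks on $X$ are nonnegative.
  Hence, if $(oo',q'')$ is reached from $(o,q')\in X$ by inner choices,
  \begin{equation}\label{eq::harnack}
    h_o(q')-m\ \ge\ p^{|o'|}\,\bigl(h_{oo'}(q'')-m\bigr).
  \end{equation}
  The graph of $C$ is strongly connected, and the sets $Q_t$ lie in its
  successive cyclic classes. So there is $n$ such that, for all $t$, every
  state of $Q_t$ has an inner path of length exactly $n$ to every state of
  $Q_{t+n}$. As $C$ is noisy, this path can emit any $o'\in\Sigma_C^n$.
  Taking $q''=z_{oo'}$ in (\ref{eq::harnack}) gives
  $h_o(q')-m\ge p^n(v-m)$ on all of $X$. Taking the infimum gives $m=v$.
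  Finally, (\ref{eq::harnack}) applied from $(\varepsilon,q)$ shows that
  every value on $X$ equals $v$.
\end{proof}

\subsection{Building a Finite-State Predictor}

Let $H$ and $Y$ be sets of bounds.
We say that $H$ \emph{covers} $Y$ if every element of $Y$ is at least some
element of $H$. We say that $H$ is \emph{closed modulo} $Y$ if every element
of $H$ is justified by elements of $H\cup Y$.
A justification survives when the justifying bounds are decreased.
So if $H$ is closed modulo $Y\cup Y'$ and covers $Y'$,
it is closed modulo $Y$.

We keep the states whose values are being copied in a chain of sets,
ordered by the time at which the copying began.
\emph{Parameters of depth $m$} are finite sets $W_1,\dots,W_m$ of real
numbers, together with numbers
\[
  0=d_{-1}<d_0<\dots<d_m<\theta/2 .
\]
For $n\le m$, the \emph{surcharge} of a chain
$\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_n\subseteq N$
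is the vector that equals
\[
  d_{l-2}\text{ on }Z_l\setminus Z_{l-1}\quad(1\le l\le n),\qquad
  d_n\text{ on }N\setminus Z_n,\qquad 0\text{ on }F .
\]
A \emph{marking of depth $n$} is a strict certificate $h$ with such a chain,
subject to two conditions. The inclusions $Z_{l-1}\subseteq Z_l$ are strict.
For every $q\in Z_l$, the position $(\varepsilon,q)$ is frozen and its value
is in $W_l$.
The bound of the marking is $h_\varepsilon$ plus the surcharge of the chain.
Let $Y_n$ be the set of the bounds of all markings of depth $n$.
It depends only on the parameters of index at most $n$.

\begin{lemm}\label{lemm::cover}
  In a tame system, for every $m\ge0$ and all parameters of depth $m$, some
  finite set of bounds covers $Y_m$ and is closed modulo
  $Y_0\cup\dots\cup Y_{m-1}$.
\end{lemm}

\begin{proof}
  We use downward induction on $m$. If $m>|N|$, then $Y_m$ is empty and
  there is nothing to prove.

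  Consider a marking $(h,Z_1,\dots,Z_m)$.
  Let $Z_{m+1}$ consist of $Z_m$ and of the states $q$ such that
  $(\varepsilon,q)$ is tight.
  By Lemma~\ref{lemm::frozen}, all the positions in
  $\{\varepsilon\}\times Z_{m+1}$ are frozen.
  Choose $k\ge1$ and $\gamma>0$ such that
  \[
    \low^k_\varepsilon(q)\le h_\varepsilon(q)-2\gamma
    \qquad\text{for all }q\in N\setminus Z_{m+1}.
  \]
  Extend the parameters with $W_{m+1}=\{h_\varepsilon(q)\mid q\in Z_{m+1}\}$
  and with a number $d_{m+1}$ strictly between $d_m$ and
  $\min(d_m+\gamma,\theta/2)$.

  For $l\le m+1$, let $Z_l(o)$ be the set of states $q$ such that $(o,q)$ is
  reachable from $\{\varepsilon\}\times Z_l$ by cheap choices.
  These positions are frozen, and their values are in $W_l$.
  Let $c_o$ be the surcharge of the chain
  $Z_1(o)\subseteq\dots\subseteq Z_{m+1}(o)$, which need not be strict.
  Define
  \[
    y_o=\tfrac12\bigl(h_o+\low^k_o\bigr)+c_o\qquad(|o|\le k).
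  \]
  We establish three properties of these bounds.

  (a) \emph{For $|o|<k$, the bound $y_o$ is justified by $(y_{oe})_e$.}
  At an alarm node $y_o\ge\err$. At another node, consider a choice $\mu$ at
  $q\in N$ whose slack in $h$ is $s\ge0$. Then
  \[
    y_o(q)-\sum_{e,q'}\mu(e,q')\,y_{oe}(q')\ \ge\
    \frac s2+c_o(q)-\sum_{e,q'}\mu(e,q')\,c_{oe}(q').
  \]
  If $\mu$ is not cheap, then $s/2\ge\theta/2$ exceeds every surcharge.
  If $\mu$ is cheap, then $q\in Z_l(o)$ implies $q'\in Z_l(oe)$ for each
  successor, so $c_{oe}(q')\le c_o(q)$.
  In both cases the right-hand side is nonnegative.

  (b) \emph{For $|o|=k$, the bound $y_o=h_o+c_o$ is at least some element of
  $Y_0\cup\dots\cup Y_{m+1}$.}
  If the chain at $o$ is strict, then $y_o\in Y_{m+1}$.
  Otherwise let $n\ge0$ be least with $Z_{n+1}(o)=Z_n(o)$.
  The subtree of $h$ at $o$, with $Z_1(o),\dots,Z_n(o)$, is a marking of
  depth $n$. Its surcharge agrees with $c_o$ on $Z_n(o)$ and is $d_n$ on the
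  rest of $N$. A state of the rest is not in $Z_{n+1}(o)$, so $c_o$ is at
  least $d_n$ there.

  (c) \emph{The bound $y_\varepsilon$ is at most the bound of the marking
  $(h,Z_1,\dots,Z_m)$, and it is strictly smaller on $N\setminus Z_m$.}
  On $Z_m$ the two surcharges agree.
  On $Z_{m+1}\setminus Z_m$ we have $d_{m-1}<d_m$.
  On $N\setminus Z_{m+1}$ we have $d_{m+1}-\gamma<d_m$.

  By induction, for the extended parameters, some finite set $H'$ covers
  $Y_{m+1}$ and is closed modulo $Y_0\cup\dots\cup Y_m$.
  By (a) and (b), the finite set $H'\cup\{y_o\mid|o|<k\}$ is also closed
  modulo $Y_0\cup\dots\cup Y_m$. This set contains $y_\varepsilon$.

  By (c), $y_\varepsilon$ is at most the bound of every marking of depth $m$
  that has the same chain and whose certificate is close enough to $h$.
  Indeed, the strict inequalities persist nearby, and the values on $Z_m$
  are locally constant because they range over a finite set.

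  The markings of depth $m$ form a compact space, since there are finitely
  many chains and the conditions on the certificate are closed.
  So finitely many of these neighbourhoods contain all the markings.
  The union of the corresponding finite sets covers $Y_m$ and is closed
  modulo $Y_0\cup\dots\cup Y_m$. It is therefore closed modulo
  $Y_0\cup\dots\cup Y_{m-1}$.
\end{proof}

\begin{theo}\label{theo::tame}
  Every tame system satisfies $\rfin=\ropt$.
  Given a tame system, integers $1\le i\le j$ and a rational $\delta>0$,
  one can compute a finite-state predictor of risk at most $\ropt+\delta$,
  together with its risk.
\end{theo}

\begin{proof}
  Apply Lemma~\ref{lemm::cover} with $m=0$ and $d_0=\theta/4$.
  We get a finite set $H$ in which every bound is justified by bounds of
  $H$. As $H$ covers $Y_0$, Lemma~\ref{lemm::strict} shows that some
  $y\in H$ has $y(\qi)\le\ropt+\theta(4+2\rho(\qi))$.

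  Fix one justification for each bound of $H$. This defines a deterministic
  automaton with state set $H$ and initial state $y$, whose unfolding is a
  certificate. The predictor of Lemma~\ref{lemm::cert}(1) is then
  finite-state and has risk at most $y(\qi)$.
  Letting $\theta$ tend to $0$ gives $\rfin=\ropt$.

  The risk of a finite-state predictor is a maximal reachability probability
  in a finite Markov decision process, so it is a computable rational.
  Enumerate the finite-state predictors and, in parallel, the lower bounds
  of Lemma~\ref{lemm::cert}(3). Stop when the risk of some predictor is
  within $\delta$ of some lower bound. This happens because $\rfin=\ropt$.
\end{proof}

\begin{coro}
  Take any system, and replace each emitted event $e$ by a reading $e'$
  drawn with a rational probability $\kappa(e,e')$, where $\kappa(e,e')>0$
  for all $e,e'\in\Sigma$.
  Then Theorem~\ref{theo::tame} applies to the resulting system.
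\end{coro}

\begin{proof}
  Every choice now has a support of the form $\Sigma\times Q_\mu$,
  so every maximal end component is noisy.
\end{proof}

\section{Related Work}
\label{sec::related}

Predictability of discrete event systems is due to Genc and Lafortune
\cite{genc-lafortune}, and the two-sided interval to Grastien
\cite{grastien}. Probabilistic versions were studied by Nouioua et al.\
\cite{nouioua}, Bertrand et al.\ \cite{bertrand}, and Chen and Kumar
\cite{chen-kumar}, for models without a scheduler.
Junges et al.\ \cite{junges} monitor Markov decision processes against a
worst-case scheduler. They evaluate the danger after a given finite trace,
whereas we optimise the alarm policy over unbounded runs.

Theorem~\ref{theo::cl} implies that reachability values cannot be
approximated when the reaching player is partially informed \cite{madani}.
In our game the roles are reversed.
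For that configuration Chatterjee and Doyen \cite{chatterjee-doyen} study
almost-sure and positive winning, and Hor\'ak et al.\ \cite{horak}
approximate discounted values.
A partially informed player who has no opponent can play nearly optimally
with finite memory for long-run average objectives, and hence for safety
\cite{csz}. By Theorem~\ref{theo::memory} this fails against a scheduler.
Chatterjee et al.\ \cite{clsz} approximate the uniform value of hidden
stochastic games under a Doeblin condition. Tameness is of a different
nature, since it does not require the system to forget its past.

Exact comparisons of labelled probabilistic models are known to be
undecidable. This holds for trace refinement of Markov decision processes
\cite{fks}, for thresholds on their minimal bisimilarity distance
\cite{kiefer-tang}, and for thresholds on the total variation distance of
hidden Markov models \cite{kiefer}.
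Such results do not exclude approximation, and the last distance can indeed
be approximated \cite{kiefer}.
The probe in Theorem~\ref{theo::finite} is the gadget of Fijalkow et al.\
\cite{fks}. On its own it would not give Theorem~\ref{theo::main}:
the bias it reveals can be arbitrarily small,
and the predictor has to decide before the fault.

Several of our tools are classical.
The argument of Lemma~\ref{lemm::lower}(2), that finite memory cannot
exploit likelihood ratios close to one, goes back to Hellman and Cover
\cite{hellman-cover}.
Testing an adaptive adversary with a product of weights appears in
adversarial hypothesis testing \cite{brandao}.
The chains of Lemma~\ref{lemm::cover} borrow the idea of ordering sets of
states by age from Safra's construction \cite{safra}.

\section{Conclusion}

Interval prediction admits computable, nearly optimal finite-state
predictors when a finite system has only choice or only chance.
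When it has both, neither the optimal risk nor the finite-state risk can be
approximated, and the two can differ by almost one.
Tame systems recover both computability and finite memory.

Two questions remain open. The proof of Theorem~\ref{theo::tame} relies on
compactness, and it gives no bound on the running time or on the size of
the predictor.
Also, tameness is only a sufficient condition. Our hard instances have two
components that are not tame, and we do not know whether one is enough.

\begin{thebibliography}{99}

\bibitem{dealfaro}
L.~de Alfaro. \emph{Formal Verification of Probabilistic Systems}.
PhD thesis, Stanford University, 1997.

\bibitem{baier-katoen}
C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}.
MIT Press, 2008.

\bibitem{bertrand}
N.~Bertrand, S.~Haddad, and E.~Lefaucheux. Foundation of diagnosis and
predictability in probabilistic systems. In \emph{FSTTCS}, 2014.

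\bibitem{brandao}
F.~Brand\~ao, A.~Harrow, J.~Lee, and Y.~Peres. Adversarial hypothesis
testing and a quantum Stein's lemma for restricted measurements.
In \emph{ITCS}, 2014.

\bibitem{chatterjee-doyen}
K.~Chatterjee and L.~Doyen. Partial-observation stochastic games:
how to win when belief fails. arXiv:1107.2141, 2011.

\bibitem{clsz}
K.~Chatterjee, D.~Lurie, R.~Saona, and B.~Ziliotto. Approximating the
uniform value in hidden stochastic games with Doeblin condition.
arXiv:2602.06480, 2026.

\bibitem{csz}
K.~Chatterjee, R.~Saona, and B.~Ziliotto. Finite-memory strategies in
POMDPs with long-run average objectives.
\emph{Mathematics of Operations Research}, 47(1), 2022.

\bibitem{chen-kumar}
J.~Chen and R.~Kumar. Stochastic failure prognosability of discrete event
systems. \emph{IEEE Transactions on Automatic Control}, 60(6), 2015.

\bibitem{condon-lipton}
A.~Condon and R.~Lipton. On the complexity of space bounded interactive
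proofs. In \emph{FOCS}, 1989.

\bibitem{fks}
N.~Fijalkow, S.~Kiefer, and M.~Shirmohammadi. Trace refinement in labelled
Markov decision processes. \emph{Logical Methods in Computer Science},
16(2), 2020.

\bibitem{freidlin}
M.~Freidlin and A.~Wentzell.
\emph{Random Perturbations of Dynamical Systems}. Springer, 1984.

\bibitem{genc-lafortune}
S.~Genc and S.~Lafortune. Predictability of event occurrences in
partially-observed discrete-event systems. \emph{Automatica}, 45(2), 2009.

\bibitem{grastien}
A.~Grastien. Interval predictability in discrete event systems.
arXiv:1508.00683, 2015.

\bibitem{hellman-cover}
M.~Hellman and T.~Cover. Learning with finite memory.
\emph{Annals of Mathematical Statistics}, 41(3), 1970.

\bibitem{horak}
K.~Hor\'ak, B.~Bo\v{s}ansk\'y, V.~Kova\v{r}\'ik, and C.~Kiekintveld.
Solving zero-sum one-sided partially observable stochastic games.
arXiv:2010.11243, 2020.

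\bibitem{junges}
S.~Junges, H.~Torfah, and S.~Seshia. Runtime monitors for Markov decision
processes. In \emph{CAV}, 2021.

\bibitem{kiefer}
S.~Kiefer. On computing the total variation distance of hidden Markov
models. In \emph{ICALP}, 2018.

\bibitem{kiefer-tang}
S.~Kiefer and Q.~Tang. Minimising the probabilistic bisimilarity distance.
In \emph{CONCUR}, 2024.

\bibitem{madani}
O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic
planning and related stochastic optimization problems.
\emph{Artificial Intelligence}, 147, 2003.

\bibitem{nouioua}
F.~Nouioua, P.~Dague, and L.~Ye. Probabilistic analysis of predictability
in discrete event systems. In \emph{DX}, 2014.

\bibitem{rote}
G.~Rote. Probabilistic finite automaton emptiness is undecidable.
arXiv:2405.03035, 2024.

\bibitem{safra}
S.~Safra. On the complexity of $\omega$-automata. In \emph{FOCS}, 1988.

\end{thebibliography}

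\end{document}
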